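# A SHORT PROOF OF THE LOGARITHMIC RATE FOR TIKHONOV DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density $f$ is to be recovered from $n$ independent observations with density $f*g$, where $g$ is known and its Fourier transform may have real zeros. Suppose that $|f^{\rm ft}(t)|^2\le K(1+t^2)^{-q}$ with $q>\frac12$, and that $\|g\|_{L^2}$ and $\int g(x)e^{s_0|x|^\gamma}dx$ are bounded, with $s_0>0$ and $1<\gamma<2$. Trong, Phuong, Tuyen and Thanh used Cartan's estimate for analytic functions to show that the Tikhonov estimator with parameter $n^{-\nu}$, $\frac14<\nu<\frac12$, has mean integrated squared error $O((\ln n)^{-a/4})$ uniformly in $f$ and $g$, where $a=(2q-1)(1-1/\gamma)$. We give a short real-variable proof of their theorem. The bias is bounded directly, by integrating Lagrange's interpolation formula over its nodes. Under the same assumptions, the argument also gives the faster rate $O((\ln n)^{-a})$.

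*AMS subject classifications:* 62G07, 62G20, 41A05.

*Key words:* Deconvolution, Tikhonov's regularization, Lagrange interpolation, Fourier transform.

## 1 Introduction

Let $Y_1,\dots,Y_n$ be i.i.d. observations of the form

$$Y_j=X_j+Z_j,\qquad j=1,\dots,n, \tag{1}$$

where $X_j$ has an unknown density $f$, and the error $Z_j$ is independent of $X_j$ and has a known density $g$. The deconvolution problem asks for an estimator of $f$. With the notation

$$f^{\rm ft}(t)=\int_{-\infty}^{+\infty}f(x)e^{itx}dx,$$

the characteristic function of $Y_j$ is $f^{\rm ft}g^{\rm ft}$. The classical kernel estimators (Carroll and Hall [5], Fan [7]) divide by $g^{\rm ft}$, and so they require that it has no real zeros.

Several authors have relaxed this requirement. Devroye [6] obtained consistency when $g^{\rm ft}\ne0$ almost everywhere. Hall and Meister [8] found convergence rates for a ridge estimator when the zeros are periodic. Belomestny and Goldenshluger [3] gave conditions under which the zeros do not affect the accuracy of estimation.

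Trong, Phuong, Tuyen and Thanh [12] make no assumption on the position or multiplicity of the zeros. They assume that $|f^{\rm ft}(t)|$ decays at least like $|t|^{-q}$, with $q>\frac12$, and that $g\in L^2(\mathbb R)$ has an exponential moment of order $\gamma\in(1,2)$. Their main result [12, Theorem 3.2] bounds the risk of a Tikhonov estimator, uniformly over such classes, by a multiple of $(\ln n)^{-a/4}$, where

$$\theta=1-\frac1\gamma,\qquad a=(2q-1)\theta. \tag{2}$$

Their proof, which builds on Trong and Tuyen [13], is the only one known to us. It reduces the bias to the measure of a set on which $|g^{\rm ft}|$ is small. To bound this measure, it truncates $g$, defines a frequency cut-off by a transcendental equation, and applies Cartan's lower estimate for analytic functions [9, §11.3] to the transform of the truncated density.

In this note we prove the same theorem without complex analysis, truncation or level sets. Since $g^{\rm ft}(0)=1$, Lagrange's formula shows that $g^{\rm ft}$ cannot be small at $N$ points of a suitable interval unless these points cluster. We integrate the square root of this inequality over all positions of the points, with the Tikhonov bias factor as a weight. The result is a bound for the $N$-th power of the integral that controls the bias. The only tools are Rolle's theorem, Parseval's identity and the basic rules of integration.

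Interpolation is a known real-variable substitute for Cartan's estimate. The closest argument is the proof of inequality (4.1) in Nazarov, Sodin and Volberg [10], who cite Nadirashvili for the polynomial case. Similar arguments give the sublevel set estimates of Carbery, Christ and Wright [4] and Rogers [11]. Badalucco and Franchi [2, Appendix A] use one in which, as below, the remainder is made small enough to be absorbed. These proofs select well-spaced nodes in a given set and then estimate the Lagrange coefficients. Here one integration replaces both of those steps, as well as the passage from the bias to a level set. The use of a power less than one to make $1/|t-s|$ integrable is also familiar, for instance from Aizenman and Molchanov [1].

Section 2 recalls the estimator and its bias–variance bound. Section 3 states the key estimate, Lemma 3.1, and deduces the theorem of [12] from it. It then improves the exponent from $a/4$ to $a$ under the same assumptions. Section 4 proves Lemma 3.1. None of the proofs relies on a result from the references.

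## 2 Tikhonov's regularization

Let $f,g\in L^2(\mathbb R)$ be densities and let $\delta>0$. The estimator $L_{\delta,g}$ of [12] is the function in $L^2(\mathbb R)$ with Fourier transform

$$L_{\delta,g}^{\rm ft}(t)=\frac{\overline{g^{\rm ft}(t)}}{\delta+|g^{\rm ft}(t)|^2}\cdot\frac1n\sum_{j=1}^ne^{itY_j}. \tag{3}$$

It is well defined because the right-hand side has modulus at most $|g^{\rm ft}(t)|/\delta$. Its bias is governed by the factor

$$w_\delta(t)=\frac{\delta}{\delta+|g^{\rm ft}(t)|^2},\qquad\text{which satisfies}\quad 0<w_\delta\le1,\quad w_\delta\,|g^{\rm ft}|^2\le\delta. \tag{4}$$

The following bound is the usual bias–variance decomposition (compare [12, Lemma 2.1]).

**Lemma 2.1** *For all densities $f,g\in L^2(\mathbb R)$ and all $\delta>0$,*

$$\mathbb E\|L_{\delta,g}-f\|_{L^2(\mathbb R)}^2\le\frac{\|g\|_{L^2(\mathbb R)}^2}{n\delta^2}+\frac1{2\pi}\int_{-\infty}^{+\infty}|f^{\rm ft}(t)|^2w_\delta(t)\,dt. \tag{5}$$

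**Proof.** The average in (3) has mean $f^{\rm ft}(t)g^{\rm ft}(t)$ and variance at most $1/n$. Hence $L_{\delta,g}^{\rm ft}(t)$ has mean $(1-w_\delta(t))f^{\rm ft}(t)$, and

$$\mathbb E\left|L_{\delta,g}^{\rm ft}(t)-f^{\rm ft}(t)\right|^2\le\frac{|g^{\rm ft}(t)|^2}{n\delta^2}+|f^{\rm ft}(t)|^2w_\delta(t)^2.$$

Integrate in $t$, and use Parseval's identity and $w_\delta^2\le w_\delta$. ∎

## 3 Approximation results

Fix $q>\frac12$, $K\ge1$, $s_0>0$, $\gamma>1$, $M\ge1$ and $T>\frac12$, and let $\theta$ and $a$ be as in (2). Following [12], let $\mathcal F_{q,K}$ be the class of densities $f\in L^2(\mathbb R)$ with

$$|f^{\rm ft}(t)|^2\le K(1+t^2)^{-q},\qquad t\in\mathbb R,$$

and let $\mathcal G_{s_0,\gamma,M,T}$ be the class of densities $g$ with

$$\int_{-\infty}^{+\infty}g(x)e^{s_0|x|^\gamma}dx\le M,\qquad\|g\|_{L^2(\mathbb R)}^2\le T.$$

For fixed $\nu\in(0,\frac12)$, take $\delta=n^{-\nu}$ and $f_n=L_{\delta,g}$, and write

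$$H_n=\sup_{g\in\mathcal G_{s_0,\gamma,M,T}}\ \sup_{f\in\mathcal F_{q,K}}\mathbb E\|f_n-f\|_{L^2(\mathbb R)}^2.$$

The letter $C$ denotes constants that depend only on the fixed parameters.

The decay of $f^{\rm ft}$ controls the high frequencies in (5). The next lemma, proved in Section 4, controls the low ones.

**Lemma 3.1** *Let $g$ be a density. Suppose that $R>0$ and the integer $N\ge1$ satisfy*

$$\frac{R^N}{N!}\int_{-\infty}^{+\infty}|x|^Ng(x)\,dx\le\frac12. \tag{6}$$

*Then, for every $\delta>0$,*

$$\int_{-R}^Rw_\delta(t)\,dt\le8R\,\delta^{1/(4N)}.$$

Inequality (7) below is the main theorem of [12]. There $C_3$ is a particular constant depending on $q,K,T$, and $\gamma$ is restricted to $(1,2)$.

**Theorem 3.2** *Let $q>\frac12$, $K\ge1$, $s_0>0$, $\gamma>1$, $M\ge1$, $T>\frac12$ and $0<\nu<\frac12$. Then $H_n\le C(\ln n)^{-a/2}$ for all $n\ge2$.*

*In particular, let $\alpha,\beta\in(0,1)$, $\alpha\beta<\frac14$ and $\nu=\frac14+\alpha\beta$. For any given $C_3>0$ and all sufficiently large $n$,*

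$$H_n\le C_3\left[\left(\frac{s_0^{1/\gamma}}{30(2q+1)e^4}\right)^{-\frac q2+\frac12}(\ln n^\alpha)^{\left(\frac12-\frac1{2\gamma}\right)\left(-q+\frac12\right)}+2(\ln n^\alpha)^{\frac{2\nu-1}\alpha}\right]. \tag{7}$$

**Proof.** Let $g\in\mathcal G_{s_0,\gamma,M,T}$ and let $N\ge1$ be an integer. We first check that (6) holds with

$$R=R_N:=cN^\theta,\qquad c=\frac{s_0^{1/\gamma}}{2eM}. \tag{8}$$

Put $y=s_0|x|^\gamma/N$ in the inequality $y\le e^y$ and raise it to the power $N/\gamma$. Since $\gamma>1$, this gives $|x|^N\le(N/s_0)^{N/\gamma}e^{s_0|x|^\gamma}$. Using $N!\ge(N/e)^N$ and $M\ge1$, we obtain

$$\frac{R_N^N}{N!}\int_{-\infty}^{+\infty}|x|^Ng(x)\,dx\le\frac M{N!}\left(\frac N{2eM}\right)^N\le\frac M{(2M)^N}\le\frac12.$$

Now split the integral in (5) at $|t|=R_N$. For $|t|\le R_N$, use $|f^{\rm ft}|\le1$ and Lemma 3.1. For $|t|>R_N$, use $w_\delta\le1$ and $|f^{\rm ft}(t)|^2\le K|t|^{-2q}$. Dropping the factor $1/(2\pi)$, we get

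$$H_n\le Tn^{2\nu-1}+8R_N\,n^{-\nu/(4N)}+\frac{2K}{2q-1}R_N^{1-2q}.$$

Take $N=\lceil\sqrt{\ln n}\,\rceil$. For $n\ge2$ we have $\sqrt{\ln n}\le N\le2\sqrt{\ln n}$, and so

$$H_n\le Tn^{2\nu-1}+16c\sqrt{\ln n}\;e^{-\frac\nu8\sqrt{\ln n}}+\frac{2Kc^{1-2q}}{2q-1}(\ln n)^{-a/2}.$$

The first two terms decay faster than every power of $\ln n$, which proves $H_n\le C(\ln n)^{-a/2}$.

The first term on the right of (7) is a positive constant times $(\ln n)^{-a/4}$, and the second is positive. Since $a>0$, inequality (7) holds for all large $n$. ∎

Using Lemma 3.1 at all dyadic scales gives a better exponent. The next result is not needed for Theorem 3.2. Its second part strengthens [12, Theorem 3.3], where the exponent for compactly supported errors is $(2q-1)/4$.

**Theorem 3.3** *Under the assumptions of Theorem 3.2, $H_n\le C(\ln n)^{-a}$ for all $n\ge2$. If the supremum defining $H_n$ is restricted to densities $g$ supported in a fixed interval $[-S,S]$, then it is at most $C(\ln n)^{-(2q-1)}$, where $C$ also depends on $S$.*

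**Proof.** With $R_N$ as in (8), divide the line into $[-R_1,R_1]$ and the sets $\{R_{N/2}<|t|\le R_N\}$, $N=2,4,8,\dots$. On the piece with outer radius $R_N$ we have $|f^{\rm ft}|^2\le CN^{-2q\theta}$. Put $\ell=\frac\nu4\ln n$, so that $\delta^{1/(4N)}=e^{-\ell/N}$. By Lemma 3.1 and the bound $e^{-y}\le Cy^{-2a}$ for $y>0$,

$$\int_{-\infty}^{+\infty}|f^{\rm ft}|^2w_\delta\,dt\le C\sum_NN^{-a}e^{-\ell/N}\le C\ell^{-2a}\sum_{N<\ell}N^a+C\sum_{N\ge\ell}N^{-a}\le C\ell^{-a},$$

where $N$ runs over $1,2,4,\dots$. Lemma 2.1 now gives the first assertion.

If $g$ is supported in $[-S,S]$, its $N$-th absolute moment is at most $S^N$, so (6) holds with $R_N=N/(2eS)$. The same computation then applies with $\theta$ replaced by $1$ and $a$ by $2q-1$. ∎

## 4 Proof of Lemma 3.1

We use the classical Lagrange formula with remainder, evaluated at the origin.

**Lemma 4.1** *Let $u\in C^N(\mathbb R)$ be real-valued and let $t_1,\dots,t_N$ be distinct nonzero real numbers. Then, for some $\xi\in\mathbb R$,*

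$$u(0)=\sum_{j=1}^Nu(t_j)\prod_{k\ne j}\frac{t_k}{t_k-t_j}+\frac{u^{(N)}(\xi)}{N!}\prod_{k=1}^N(-t_k). \tag{9}$$

**Proof.** The sum in (9) is $P(0)$, where $P$ is the polynomial of degree less than $N$ that agrees with $u$ at the $t_j$. Choose $\lambda$ so that $u(t)-P(t)-\lambda\prod_k(t-t_k)$ vanishes at $t=0$. This function has at least $N+1$ zeros. By Rolle's theorem, its $N$-th derivative $u^{(N)}-\lambda N!$ vanishes at some point $\xi$. ∎

**Proof of Lemma 3.1.** Put

$$u(t)=\operatorname{Re}g^{\rm ft}(t)=\int_{-\infty}^{+\infty}g(x)\cos(tx)\,dx.$$

Then $u(0)=1$ and $|u|\le|g^{\rm ft}|$. Differentiation under the integral sign shows that $u\in C^N(\mathbb R)$ and $|u^{(N)}|\le\int|x|^Ng(x)\,dx$. So, by (6), the last term of (9) has modulus at most $\frac12$ when all the nodes lie in $[-R,R]$. Therefore, for almost every $(t_1,\dots,t_N)\in[-R,R]^N$,

$$\frac12\le\sum_{j=1}^N|g^{\rm ft}(t_j)|\prod_{k\ne j}\frac R{|t_k-t_j|}.$$

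The square root of a sum is at most the sum of the square roots, so

$$\frac1{\sqrt2}\le\sum_{j=1}^N|g^{\rm ft}(t_j)|^{1/2}\prod_{k\ne j}\left(\frac R{|t_k-t_j|}\right)^{1/2}. \tag{10}$$

Multiply (10) by $w_\delta(t_1)\cdots w_\delta(t_N)$ and integrate over $[-R,R]^N$. The left-hand side becomes $I^N/\sqrt2$, where $I=\int_{-R}^Rw_\delta(t)\,dt$.

In the $j$-th term on the right, fix $t_j$ and integrate first in the other $N-1$ variables. These integrals factor. Since $w_\delta\le1$, each is at most

$$\int_{-R}^R\left(\frac R{|t-t_j|}\right)^{1/2}dt=2\sqrt R\left(\sqrt{R+t_j}+\sqrt{R-t_j}\right)\le4R.$$

The remaining integral in $t_j$ is at most $2R\delta^{1/4}$, because (4) gives

$$w_\delta\,|g^{\rm ft}|^{1/2}\le\left(w_\delta\,|g^{\rm ft}|^2\right)^{1/4}\le\delta^{1/4}.$$

Adding the $N$ terms and using $N\le2^N$, we find

$$I^N\le\sqrt2\,N\,(4R)^{N-1}\cdot2R\,\delta^{1/4}\le(8R)^N\delta^{1/4}.$$

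Taking $N$-th roots proves the lemma. ∎

## References

[1] M. Aizenman and S. Molchanov, *Localization at large disorder and at extreme energies: an elementary derivation*, Communications in Mathematical Physics **157** (1993), 245–278.

[2] V. Badalucco and L. Franchi, *A simple proof of the fractal uncertainty principle over $\mathbb R^d$*, arXiv:2612.35433 (2026).

[3] D. Belomestny and A. Goldenshluger, *Density deconvolution under general assumptions on the distribution of measurement errors*, The Annals of Statistics **49** (2021), 615–649.

[4] A. Carbery, M. Christ and J. Wright, *Multidimensional van der Corput and sublevel set estimates*, Journal of the American Mathematical Society **12** (1999), 981–1015.

[5] R. Carroll and P. Hall, *Optimal rates of convergence for deconvolving a density*, Journal of the American Statistical Association **83** (1988), 1184–1186.

[6] L. Devroye, *Consistent deconvolution in density estimation*, The Canadian Journal of Statistics **17** (1989), 235–239.

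[7] J. Fan, *On the optimal rates of convergence for nonparametric deconvolution problems*, The Annals of Statistics **19** (1991), 1257–1272.

[8] P. Hall and A. Meister, *A ridge-parameter approach to deconvolution*, The Annals of Statistics **35** (2007), 1535–1558.

[9] B. Ya. Levin, *Lectures on Entire Functions*, Translations of Mathematical Monographs 150, AMS, Providence, 1996.

[10] F. Nazarov, M. Sodin and A. Volberg, *Lower bounds for quasianalytic functions, I. How to control smooth functions*, Mathematica Scandinavica **95** (2004), 59–79.

[11] K. Rogers, *Sharp van der Corput estimates and minimal divided differences*, arXiv:math/0311013 (2003).

[12] D. D. Trong, C. X. Phuong, T. T. Tuyen and D. N. Thanh, *Tikhonov's regularization to deconvolution problem*. Statement numbers refer to the preprint version.

[13] D. D. Trong and T. T. Tuyen, *Error of Tikhonov's regularization for integral convolution equations*, arXiv:math/0610046 (2006).
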